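\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{(\mathcal P)}
\newcommand{\DD}{(\mathcal D)}
\newcommand{\RR}{(\mathcal R)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\val}{val}

\title{Duality Gaps in Generalized Polyhedral Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the duality gap of a generalized polyhedral convex optimization problem in an arbitrary locally convex Hausdorff space: it is the difference of the values of two explicit finite linear programs. The formula yields necessary and sufficient conditions for strong duality, which contain the three sufficient conditions of Luan and Yao. Their question whether two feasible mutually dual problems always have the same value is answered in the negative. In metrizable spaces and in complete bornological spaces, we determine all constraint sets, all objective functions, and all spaces for which the answer is positive. The only such metrizable spaces are $\R^n$ and $\R^{\mathbb N}$.
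\end{abstract}

\section{Introduction}

A \emph{polyhedral convex optimization problem} in $\R^n$ consists in minimizing a maximum of finitely many affine functions under finitely many linear inequalities. Fenchel duality holds for it without any interiority assumption; see \cite[Theorem~31.1]{Rock}. Infinite-dimensional models usually contain infinitely many linear equations as well. They are covered by the \emph{generalized polyhedral convex sets} of Bonnans and Shapiro \cite[Definition~2.195]{BS}, which are cut out of a closed affine subspace by finitely many continuous linear inequalities. Linear programming over these sets is treated in \cite[Section~2.5.7]{BS}. The associated convex calculus was developed by Luan, Yao, and Yen~\cite{LYY}.

\medskip
Luan and Yao \cite{LY} considered the problem $\PP$ of minimizing a generalized polyhedral convex function $f$ over a generalized polyhedral convex set $D$ in a locally convex space $X$, together with its conjugate dual $\DD$. They proved that if one problem has a solution, then both do and the values agree, provided that $f$ or $D$ is polyhedral \cite[Theorem~5.3]{LY}, or that $X$ is a Banach space and $D-\dom f$ is closed \cite[Theorem~5.6]{LY}. By their third strong duality theorem \cite[Theorem~5.7]{LY}, both problems are solvable as soon as both are feasible, with equal values if $f$ or $D$ is polyhedral. They asked whether this last assumption can be dropped.

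\medskip
Other duality theorems which combine the polyhedrality of one function with a generalized interiority condition are due to Ng and Song \cite{NS} and to Cuong, Mordukhovich, Nam, and Sandine \cite{CMNS}. Luan, Nam, Thieu, and Yen \cite{LNTY} showed that the underlying separation theorem fails for generalized polyhedra. For general convex data, strong duality under all linear perturbations is governed by the closedness of a sum of epigraphs of conjugates \cite{BW,BJW}. Criteria of the same type for conic linear programs are given in \cite{KKM}. These results do not give the size of the gap, and we know of no previous answer to the question of Luan and Yao.

\medskip
The difficulty lies in the sums $M+N$ and $M^\perp+N^\perp$, where $M$ and $N$ are the subspaces defined by the equality constraints of $D$ and $\dom f$. This is already visible in \cite[Example~4.2 and Theorem~4.6]{LY}. The study of these two sums goes back to Mackey \cite{Mackey}, who related their closedness to modularity in the lattice of closed subspaces. For spaces in which all sums of two closed subspaces are closed, see also Ornstein \cite{Orn}, Martineau \cite{Mar}, and Hamhalter \cite{Ham}.

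\medskip
Our aim is to replace the sufficient conditions of \cite{LY} by exact statements. We show that $\DD$ is the linear programming dual of a finite relaxation of $\PP$, which gives the gap in every locally convex space (Theorem~\ref{value} and Corollary~\ref{gap}). We deduce a sharp qualification condition that involves only the finitely many functionals occurring in the problem (Theorem~\ref{SD1}). We prove that strong duality persists under all linear perturbations of $f$ and translations of $D$ exactly when both sums above are closed (Theorem~\ref{SD2}). In particular, \cite[Theorem~5.6]{LY} extends to Fr\'echet spaces and acquires a converse (Theorem~\ref{SD3}). Finally, we find how far the polyhedrality assumption can be relaxed (Theorems~\ref{univ} and~\ref{spaces}). In a normed space, for instance, a set $D$ excludes gaps for all objective functions if and only if it is polyhedral or finite-dimensional.

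\medskip
Section~2 fixes the notation. The duality gap is computed in Section~3, and the strong duality theorems follow in Section~4. Section~5 deals with the existence of gaps.

\section{Preliminaries}

Throughout, $X$ is a real locally convex Hausdorff space, and dual spaces carry the weak$^*$ topology. For linear subspaces $M\subset X$ and $V\subset X^*$, we write $M^\perp\subset X^*$ and $V_\perp\subset X$ for their annihilators. Then $\overline M=(M^\perp)_\perp$ and $\overline V=(V_\perp)^\perp$. We also use that the sum of a closed subspace and a finite-dimensional subspace is closed, and that such a sum is topologically direct whenever it is algebraically direct; see \cite{Sch}.

\begin{definition}[See \cite{BS,LYY}]
A \emph{generalized polyhedral convex set} (gpcs) is the intersection of a closed affine subspace with finitely many closed half-spaces. It is \emph{polyhedral} if the affine subspace can be taken to be the whole space. A function is a \emph{generalized polyhedral convex function} (gpcf), respectively \emph{polyhedral}, if its epigraph is a gpcs, respectively polyhedral.
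\end{definition}

Let $D$ be a nonempty gpcs and $f$ a proper gpcf. By \cite[Theorem~3.2]{LYY}, we can write
\begin{equation}\label{data}
\begin{aligned}
D&=\{x\in L_1\mid \ip{x_i^*}{x}\le\alpha_i,\ i\in I\},& L_1&=a+M,\\
\dom f&=\{x\in L_2\mid \ip{u_j^*}{x}\le\gamma_j,\ j\in J\},& L_2&=b+N,
\end{aligned}
\end{equation}
and $f=h$ on $\dom f$, where
\[
h(x)=\max_{k\in K}\,[\ip{v_k^*}{x}+\beta_k]\qquad(x\in X).
\]
Here $M,N$ are closed linear subspaces, the sets $I,J,K$ are finite, and $K\neq\emptyset$. The points $a\in L_1$ and $b\in L_2$ may be chosen freely. Let $P\subset X$ be the polyhedron defined by all the inequalities in \eqref{data}. Let $F\subset X^*$ be any finite-dimensional subspace containing all $x_i^*$, $u_j^*$, $v_k^*$. We call $(L_1,L_2,F)$ a \emph{frame} of the problem. Put
\[
S=M^\perp+N^\perp,\qquad\text{so that}\qquad \overline S=(M\cap N)^\perp .
\]

Denote by $f^*$ the conjugate of $f$, and by $\delta_D$ and $\sigma_D$ the indicator function and the support function of $D$. The problems studied in \cite{LY} are
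\[
\PP\quad\min\{f(x)\mid x\in D\},\qquad\qquad
\DD\quad\max\{g(x^*)\mid x^*\in X^*\},
\]
where $g(x^*)=-f^*(-x^*)-\sigma_D(x^*)$. Their values satisfy $\val\DD\le\val\PP$. We call $\PP$ \emph{feasible} if $D\cap\dom f\ne\emptyset$, and $\DD$ \emph{feasible} if $g\not\equiv-\infty$. At a solution, the objective function is required to be finite.

\begin{definition}
\emph{Strong duality} holds for $\PP$ if, whenever one of $\PP$ and $\DD$ has a solution, both have solutions and $\val\PP=\val\DD$. Problem $\PP$ has a \emph{finite positive gap} if $\PP$ and $\DD$ are both feasible and $\val\PP>\val\DD$.
\end{definition}

By a \emph{finite linear program} we mean a linear program with finitely many scalar equations and inequalities on an arbitrary real vector space. Factoring out the common kernel of its functionals produces an ordinary linear program with the same dual. So the following classical facts apply. The program is solvable if and only if its value is finite. If it is feasible and unbounded, its objective strictly improves along some recession direction. If the program or its dual is feasible, then their values coincide.

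\begin{lemma}\label{conj}
With the convention $\min\emptyset=+\infty$, for every $x^*\in X^*$ one has
\begin{align*}
f^*(x^*)&=\min\Big\{\sum_j\nu_j\gamma_j-\sum_k\lambda_k\beta_k+\ip{w_2^*}{b}\ \Big|\ x^*=\sum_k\lambda_kv_k^*+\sum_j\nu_ju_j^*+w_2^*\Big\},\\
\sigma_D(x^*)&=\min\Big\{\sum_i\mu_i\alpha_i+\ip{w_1^*}{a}\ \Big|\ x^*=\sum_i\mu_ix_i^*+w_1^*\Big\},
\end{align*}
where the variables are subject to
\begin{equation}\label{mult}
\lambda_k,\mu_i,\nu_j\ge0,\qquad\sum_k\lambda_k=1,\qquad w_1^*\in M^\perp,\qquad w_2^*\in N^\perp.
\end{equation}
\end{lemma}

\begin{proof}
The value $f^*(x^*)$ is the supremum of $\ip{x^*}{b+n}-t$ over the pairs $(n,t)\in N\times\R$ with $\ip{v_k^*}{b+n}+\beta_k\le t$ and $\ip{u_j^*}{b+n}\le\gamma_j$ for all $k,j$. This is a feasible finite linear program. Its dual constraints say that $\lambda_k,\nu_j\ge0$, that $\sum_k\lambda_k=1$, and that $w_2^*:=x^*-\sum_k\lambda_kv_k^*-\sum_j\nu_ju_j^*$ vanishes on $N$. Its dual objective is the one displayed. The second formula is the first one applied to $\delta_D$.
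\end{proof}

\section{A Formula for the Duality Gap}

Any $w_1^*\in M^\perp$ and $w_2^*\in N^\perp$ give an equation $\ip{w_1^*}{x-a}+\ip{w_2^*}{x-b}=0$ which is valid on $L_1\cap L_2$. We keep only the equations whose linear part lies in $F$, and set
\[
\widehat L=\{x\in X\mid\ip{w_1^*}{x-a}+\ip{w_2^*}{x-b}=0\ \text{ whenever } w_1^*\in M^\perp,\ w_2^*\in N^\perp,\ w_1^*+w_2^*\in F\}.
\]
Since $\PP$ minimizes $h$ over $P\cap L_1\cap L_2$, the problem
\[
\RR\qquad\min\{h(x)\mid x\in P\cap\widehat L\}
\]
is a relaxation of $\PP$. The next theorem shows that $\DD$ computes the value of this relaxation.

\begin{theorem}[The dual value]\label{value}\leavevmode
\begin{description}
\item[\rm(a)] If $\RR$ or $\DD$ is feasible, then $\val\DD=\val\RR$. If this value is finite, both problems have solutions. In particular, $\DD$ is solvable if and only if $\RR$ is.
\item[\rm(b)] Problem $\RR$ is feasible if and only if $0\in\overline{\dom f-D}$.
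\end{description}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{conj}, $\val\DD$ is the supremum of
\begin{equation}\label{obj}
\sum_k\lambda_k\beta_k-\sum_i\mu_i\alpha_i-\sum_j\nu_j\gamma_j-\ip{w_1^*}{a}-\ip{w_2^*}{b}
\end{equation}
subject to \eqref{mult} and
\begin{equation}\label{con}
\sum_k\lambda_kv_k^*+\sum_i\mu_ix_i^*+\sum_j\nu_ju_j^*+w_1^*+w_2^*=0.
\end{equation}
These constraints are consistent exactly when $\DD$ is feasible. Every maximizer gives a solution $x^*=\sum_i\mu_ix_i^*+w_1^*$ of $\DD$. Note that \eqref{con} forces $w_1^*+w_2^*\in F\cap S$.

Suppose first that $a-b\notin\overline{M+N}$. Choose $w^*\in M^\perp\cap N^\perp$ with $\ip{w^*}{a-b}\ne0$. The pair $(w^*,-w^*)$ shows that $\widehat L=\emptyset$, so $\val\RR=+\infty$. If $\DD$ is feasible, adding multiples of this pair to $(w_1^*,w_2^*)$ preserves the constraints and makes \eqref{obj} arbitrarily large. Hence $\val\DD=+\infty$ as well.

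Suppose now that $a-b\in\overline{M+N}$. The formula
\[
\theta(w_1^*+w_2^*)=\ip{w_1^*}{a}+\ip{w_2^*}{b}\qquad(w_1^*\in M^\perp,\ w_2^*\in N^\perp)
\]
then defines a linear functional on $S$. Indeed, if $w_1^*+w_2^*=0$, then $w_1^*$ annihilates $\overline{M+N}$, and the right-hand side equals $\ip{w_1^*}{a-b}=0$. Let $s_1^*,\dots,s_r^*$ be a basis of $F\cap S$. We have
\[
\widehat L=\{x\in X\mid\ip{s_l^*}{x}=\theta(s_l^*),\ l=1,\dots,r\}.
\]
So $\RR$ is the finite linear program of minimizing $t$ subject to $x\in P\cap\widehat L$ and $\ip{v_k^*}{x}+\beta_k\le t$ for $k\in K$. Attach multipliers $\eta_l\in\R$ to the $r$ equations, and write $\sum_l\eta_ls_l^*=w_1^*+w_2^*$. The dual linear program becomes the maximization of \eqref{obj} under \eqref{mult} and \eqref{con}. Assertion (a) now follows from linear programming duality.

(b) Apply (a) with $\delta_{\dom f}$ in place of $f$ and $h=0$, keeping the frame. The feasible set of $\RR$ does not change. The dual objective becomes $x^*\mapsto\inf\{\ip{x^*}{y}\mid y\in\dom f-D\}$, which vanishes at $x^*=0$. By the separation theorem, its supremum is $0$ if $0\in\overline{\dom f-D}$, and $+\infty$ otherwise. This proves (b).
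\end{proof}

\begin{corollary}[The duality gap]\label{gap}
Let $x_0\in L_1\cap L_2$. Then
\begin{align}
\val\PP&=\inf\{h(x)\mid x\in P,\ x-x_0\in(F\cap\overline S)_\perp\},\label{vP}\\
\val\RR&=\inf\{h(x)\mid x\in P,\ x-x_0\in(F\cap S)_\perp\}.\label{vD}
\end{align}
If $\PP$ or $\DD$ is feasible, then \eqref{vD} equals $\val\DD$. If both are feasible, then both are solvable, and the duality gap is the difference of \eqref{vP} and \eqref{vD}.
\end{corollary}

\begin{proof}
Taking $a=b=x_0$ gives \eqref{vD}. The subspace $(M\cap N)+F_\perp$ is closed, because it contains a closed subspace of finite codimension. Its annihilator is $F\cap\overline S$, so it equals $(F\cap\overline S)_\perp$. Since $L_1\cap L_2=x_0+(M\cap N)$, and since $h$ and $P$ are invariant under translations by $F_\perp$, we obtain \eqref{vP}. The other assertions follow from Theorem~\ref{value}(a) and weak duality, as $\PP$ is a finite linear program on $(M\cap N)\times\R$ and its feasibility implies that of $\RR$.
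\end{proof}

The following example settles the question of Luan and Yao. It arises by truncating a linear objective of the kind used in \cite[Examples~4.2 and~5.5]{LY}, where the dual problem is infeasible.

\begin{example}\label{hilbert}
Let $X=\ell_2\times\ell_2$, and define $G:\ell_2\to\ell_2$ by $G\xi=(\xi_n/n)_{n\ge1}$. Let $D=M=\ell_2\times\{0\}$, and let $N$ be the graph of $G$. Then $M\cap N=\{0\}$ and $S=G(\ell_2)\times\ell_2$. For $c\in\ell_2$, put
\[
f(\xi,\zeta)=\max\{\ip{c}{\xi},-1\}+\delta_N(\xi,\zeta),\qquad F=\R\,(c,0).
\]
Clearly $\val\PP=0$. The vector $c=(1/n)_{n\ge1}$ is not in $G(\ell_2)$. For this choice $F\cap S=\{0\}$, and \eqref{vD} gives $\val\DD=-1$. Thus both problems are solvable and \emph{the gap equals $1$}.

On the other hand, if $c\in G(\ell_2)$, then $F\subset S$ and there is no gap. This case is not covered by \cite{LY}: neither $f$ nor $D$ is polyhedral, and $D-\dom f=\ell_2\times G(\ell_2)$ is not closed.
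\end{example}

\section{Strong Duality Theorems}

We begin with the weakest qualification condition that can be stated in terms of a frame. It does not require $M+N$ or $S$ to be closed.

\begin{theorem}[Strong duality on a frame]\label{SD1}
Strong duality holds for all problems with the frame $(L_1,L_2,F)$ if and only if one of the following conditions is satisfied:
\begin{description}
\item[\rm(i)] $a-b\notin\overline{M+N}$;
\item[\rm(ii)] $L_1\cap L_2\neq\emptyset$ and $F\cap(M\cap N)^\perp\subset M^\perp+N^\perp$.
\end{description}
If $L_1\cap L_2\ne\emptyset$ and {\rm(ii)} fails, then every $\rho>0$ is the gap of some problem with this frame for which $\PP$ and $\DD$ are both solvable.
\end{theorem}

\begin{proof}
Under (i) we have $\widehat L=\emptyset$, so neither $\PP$ nor $\DD$ has a solution, by Theorem~\ref{value}(a). Under (ii) we have $F\cap\overline S=F\cap S$, so $\val\PP=\val\RR$ by Corollary~\ref{gap}. Each of $\PP$ and $\RR$ is solvable exactly when this value is finite, and Theorem~\ref{value}(a) gives strong duality.

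Assume that (i) and (ii) both fail. If $L_1\cap L_2=\emptyset$, take $D=L_1$ and $f=\delta_{L_2}$. Then $\PP$ is infeasible. But $0\in\overline{L_2-L_1}$, so $\DD$ has a solution by Theorem~\ref{value}.

If there is a point $x_0\in L_1\cap L_2$, choose $v^*\in(F\cap\overline S)\setminus S$ and put
\[
D=L_1,\qquad f(x)=\max\{\ip{v^*}{x-x_0},-\rho\}+\delta_{L_2}(x).
\]
As $v^*$ vanishes on $M\cap N$, we have $\val\PP=0$. As $v^*$ lies outside the finite-dimensional space $F\cap S$, there is $d\in(F\cap S)_\perp$ with $\ip{v^*}{d}=-\rho$. By Corollary~\ref{gap}, $\val\DD=-\rho$ and both problems are solvable.
\end{proof}

Next we fix a single pair $(f,D)$. For $c^*\in X^*$ and $y\in X$, consider
\[
(\mathcal P_{c^*,y})\qquad\min\{f(x)-\ip{c^*}{x}\mid x\in D+y\}.
\]
We say that \emph{stable strong duality} holds for $\PP$ if strong duality holds for all these problems. The dual objective of $(\mathcal P_{c^*,y})$ is $-f^*(c^*-x^*)-\sigma_D(x^*)-\ip{x^*}{y}$. Hence $(\mathcal P_{c^*,y})$ is feasible if and only if $y\in W$, and its dual is feasible if and only if $c^*\in Z$, where
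\[
W=\dom f-D,\qquad Z=\dom f^*+\dom\sigma_D .
\]
Let $Q$ be the convex cone, containing $0$, generated by all $x_i^*$ and $u_j^*$. By Lemma~\ref{conj},
\begin{equation}\label{Z}
Z=\conv\{v_k^*\mid k\in K\}+Q+S.
\end{equation}

\begin{theorem}[Stable strong duality]\label{SD2}
The following properties are equivalent:
\begin{description}
\item[\rm(a)] stable strong duality holds for $\PP$;
\item[\rm(b)] $\dom f-D$ is closed and $\dom f^*+\dom\sigma_D$ is weakly$^*$ closed;
\item[\rm(c)] $M+N$ is closed and $M^\perp+N^\perp$ is weakly$^*$ closed.
\end{description}
\end{theorem}

\begin{proof}
(c)$\Rightarrow$(a). Problem $(\mathcal P_{c^*,y})$ has the frame $(L_1+y,L_2,F+\R c^*)$. If $a+y-b\notin M+N$, this frame satisfies condition (i) of Theorem~\ref{SD1}. Otherwise it satisfies (ii).

(a)$\Rightarrow$(b). Let $y\in\overline W$, and fix any $c^*\in Z$. The dual of $(\mathcal P_{c^*,y})$ is feasible. So is its relaxation, by Theorem~\ref{value}(b). Their common value is therefore finite, and the dual has a solution. By (a), $(\mathcal P_{c^*,y})$ is feasible, that is, $y\in W$.

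Now let $c^*\in\overline Z$, and fix any $y\in W$. If the feasible problem $(\mathcal P_{c^*,y})$ were unbounded, there would be $d\in M\cap N$ with $\ip{x_i^*}{d}\le0$, $\ip{u_j^*}{d}\le0$, and $\ip{v_k^*-c^*}{d}<0$ for all $i,j,k$. By \eqref{Z}, we would get
\[
\sup_{z^*\in Z}\ip{z^*}{d}=\max_k\ip{v_k^*}{d}<\ip{c^*}{d},
\]
contrary to $c^*\in\overline Z$. So $(\mathcal P_{c^*,y})$ has a solution. By (a), its dual is feasible, that is, $c^*\in Z$.

(b)$\Rightarrow$(c). The first step is akin to \cite[Lemma~4.5]{LY}. Take $a\in D$ and $b\in\dom f$, and let $E_0$ be the closure of $(M\cap F_\perp)+(N\cap F_\perp)$. We have $M\cap F_\perp\subset D-a$ and $N\cap F_\perp\subset\dom f-b$. Since $W$ is closed,
\begin{equation}\label{sand}
E_0\subset(\dom f-b)-(D-a)\subset M+N.
\end{equation}
The closed subspace $E_0$ has finite codimension in $M+N$. Hence $M+N$ is closed.

Let $v^*\in\overline S=(M\cap N)^\perp$, and fix $k\in K$. The closed set $Z$ contains $v_k^*+S$, so it contains $v_k^*+tv^*$ for all $t>0$. Let $\pi:X^*\to X^*/S$ be the algebraic quotient map. By \eqref{Z}, in the finite-dimensional space $\pi(F)$ we have
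\[
\pi(v_k^*)+t\pi(v^*)\in\conv\{\pi(v_l^*)\mid l\in K\}+\pi(Q).
\]
Divide by $t$ and let $t\to\infty$. The finitely generated cone $\pi(Q)$ is closed in the Euclidean topology of $\pi(F)$, so $\pi(v^*)\in\pi(Q)$. Consequently,
\[
v^*=r_1^*+r_2^*,\qquad r_1^*\in\cone\{x_i^*\mid i\in I\}+M^\perp,\qquad r_2^*\in\cone\{u_j^*\mid j\in J\}+N^\perp .
\]
In particular, $r_1^*$ is bounded above on $D$, and $r_2^*$ is bounded above on $\dom f$. As $r_1^*+r_2^*$ vanishes on $M\cap N$, the formula
\[
\ell(n-m)=\ip{r_2^*}{n}+\ip{r_1^*}{m}\qquad(m\in M,\ n\in N)
\]
defines a linear functional on $M+N$. It is bounded above on the middle set in \eqref{sand}, and hence vanishes on $E_0$. The quotient $(M+N)/E_0$ is finite-dimensional and Hausdorff, so $\ell$ is continuous. Extend it to $\ell^*\in X^*$. Then $r_1^*+\ell^*\in M^\perp$ and $r_2^*-\ell^*\in N^\perp$, whence $v^*\in S$.
\end{proof}

If $D$ or $f$ is polyhedral, we can take $M=X$ or $N=X$, and (c) holds trivially. Together with Corollary~\ref{gap}, this recovers \cite[Theorems~5.3 and~5.7]{LY}. The remaining strong duality theorem of \cite{LY} is contained in the ``if'' part of the next result.

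\begin{theorem}[Strong duality in Fr\'echet spaces]\label{SD3}
Let $X$ be a Fr\'echet space, or the dual of a Fr\'echet space with the weak$^*$ topology. Then stable strong duality holds for $\PP$ if and only if $D-\dom f$ is closed.
\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{SD2}. Conversely, if $W$ is closed, then $M+N$ is closed by the argument around \eqref{sand}. It remains to show that $S$ is closed.

By the closed range theorem \cite[IV.7.7]{Sch}, a continuous linear map between Fr\'echet spaces has closed range if and only if its adjoint has weakly$^*$ closed range. If $X$ is a Fr\'echet space, apply this to the canonical map $N\to X/M$, whose adjoint is the restriction map $M^\perp\to N^*$. We find that $M+N$ is closed if and only if $M^\perp+N^\perp$ is weakly$^*$ closed. If $X=E^*$ for a Fr\'echet space $E$, apply this equivalence to the closed subspaces $M^\perp,N^\perp$ of $E$, whose annihilators are $M,N$.
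\end{proof}

Neither completeness nor metrizability can be omitted from the Fr\'echet assumption.

\begin{example}
Let $E_1,E_2$ be the same vector space with two locally convex Hausdorff topologies, the first finer than the second, such that $E_1^*\ne E_2^*$. In $X=E_1\times E_2$, let $M=E_1\times\{0\}$, and let $N$ be the diagonal. These subspaces are closed, $M+N=X$, and $M\cap N=\{0\}$. However, $S=E_2^*\times E_2^*\ne X^*$. The proof of Theorem~\ref{SD1} gives a problem with a finite positive gap, although $D-\dom f=X$.

If $E_1=\ell_1$ and $E_2$ is $\ell_1$ with the $\ell_2$-norm, then $X$ is normed. If $E_2=\ell_2$ and $E_1$ is $\ell_2$ with its finest locally convex topology, then $X$ is complete.
\end{example}

\section{Existence of Duality Gaps}

Polyhedrality of $D$ rules out a gap for every $f$, and polyhedrality of $f$ does so for every $D$. We now look for all sets and functions with this property.

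Recall that $X$ is \emph{bornological} if every seminorm which is bounded on bounded sets is continuous. Metrizable spaces are bornological. Strict inductive limits of sequences of Fr\'echet spaces are complete and bornological; see \cite[Chapter~II]{Sch}. A \emph{product of lines} is a space isomorphic to $\R^\Gamma$ for some set $\Gamma$, possibly finite or empty. If $M$ is a product of lines, then every linear functional on $M^*$ is the evaluation at a point of $M$, and hence every subspace of $M^*$ is closed.

\begin{definition}
A closed subspace $M\subset X$ is \emph{tame} if $M$ is a product of lines, or if every linear functional on $X/M$ is continuous.
\end{definition}

In a normed space, the tame subspaces are the closed subspaces of finite dimension or finite codimension. In a metrizable space, one has to add the copies of $\R^{\mathbb N}$.

We normalize \eqref{data} as follows. Any inequality which is an equality on all of $D$ is absorbed into $L_1$. Averaging finitely many points of $D$ then gives a point of $D$ where all remaining inequalities are strict. So $L_1$ is the affine hull of $D$. We treat $\dom f$ in the same way. Thus, in this section,
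\[
M=\spn(D-D),\qquad N=\spn(\dom f-\dom f).
\]

\begin{theorem}[Sets and functions without gaps]\label{univ}
If $M$ or $N$ is tame, then stable strong duality holds for $\PP$. Conversely, suppose that $X$ is metrizable, or complete and bornological.
\begin{description}
\item[\rm(a)] Let $D$ be a nonempty gpcs for which $M$ is not tame. For every $\rho>0$ there is a proper gpcf $f$ such that $\val\PP=0$ and $\val\DD=-\rho$.
\item[\rm(b)] Let $f$ be a proper gpcf, not constant on its domain, for which $N$ is not tame. There is a gpcs $D$ such that $\PP$ has a finite positive gap.
\end{description}
\end{theorem}

The exception in (b) is necessary. If $f$ is constant on its domain and $\PP$ is feasible, then $g(0)=\val\PP$. The proof of the theorem rests on two lemmas.

\begin{lemma}\label{seq}
Let $E$ be a metrizable or complete locally convex Hausdorff space which is not a product of lines. For every nonzero $v^*\in E^*$ there is a sequence $(z_n^*)$ in $E^*$ such that
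\[
v^*\in\overline{\spn\{z_n^*\mid n\ge1\}}\setminus\spn\{z_n^*\mid n\ge1\}.
\]
\end{lemma}

\begin{proof}
We first find one functional $v_0^*$ admitting such a sequence. Suppose that $E/\ker p$ is infinite-dimensional for some continuous seminorm $p$. The $p$-bounded linear functionals then form an infinite-dimensional Banach space, in which norm convergence implies weak$^*$ convergence. Take a linearly independent sequence $(z_n^*)$ in it. By Baire's theorem its span is not norm closed, which gives $v_0^*$.

Otherwise $E$ carries its weak topology. A Hamel basis $(e_\gamma^*)_{\gamma\in\Gamma}$ of $E^*$ then embeds $E$ topologically as a dense subspace of $\R^\Gamma$. This subspace is proper by assumption. So $E$ is not complete, and must be metrizable. Hence $E^*$ is a countable union of finite-dimensional spaces, and $\Gamma$ is countable. A point of $\R^\Gamma\setminus E$ defines a discontinuous linear functional on $E^*$. Its kernel is a dense hyperplane spanned by a sequence $(z_n^*)$. Take $v_0^*$ outside this hyperplane.

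Given $v^*\neq0$, choose $e\in E$ with $\ip{v_0^*}{e}=1$ and $\ip{v^*}{e}\ne0$. The map $Ux=x+\ip{v^*-v_0^*}{x}e$ is a topological automorphism of $E$, because $1+\ip{v^*-v_0^*}{e}\ne0$. It satisfies $v_0^*\circ U=v^*$, so the sequence $(z_n^*\circ U)$ has the required property.
\end{proof}

\begin{lemma}\label{partner}
Let $X$ be metrizable, or complete and bornological. Let $M$ be a closed subspace which is not tame, and let $v^*\in X^*\setminus M^\perp$. Then there is a closed subspace $N$ with
\[
v^*\in(M\cap N)^\perp\setminus(M^\perp+N^\perp).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{seq} to $v^*|_M$ to obtain a sequence $(z_n^*)$ in $M^*$. Since $v^*|_M$ is not in the span of this sequence, there are $e_n\in M$ with
\[
\ip{v^*}{e_n}=1,\qquad\ip{z_j^*}{e_n}=0\quad(j<n).
\]
Some discontinuous linear functional on $X$ vanishes on $M$. As $X$ is bornological, this functional is unbounded on a bounded absolutely convex set $B$. Therefore $\spn B$ has infinite dimension modulo $M$.

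We construct $y_n\in X$ and extensions $\widetilde z_n^{\,*}\in X^*$ of $z_n^*$ by induction. At step $n$, choose
\[
y_n\in\tfrac1nB,\qquad y_n\notin M+\spn\{y_1,\dots,y_{n-1}\},\qquad\ip{\widetilde z_j^{\,*}}{y_n}=0\quad(j<n).
\]
This is possible because a subspace of finite codimension in $\spn B$ still has infinite dimension modulo $M$, and $B$ absorbs every vector of its span. Extend $z_n^*$ to $M\oplus\spn\{y_1,\dots,y_n\}$ by giving it the value $-\ip{z_n^*}{e_j}$ at $y_j$, for $j\le n$. The direct sum is topological, so this extension is continuous. Let $\widetilde z_n^{\,*}$ be a further continuous extension to $X$.

By construction, $\ip{\widetilde z_j^{\,*}}{e_n+y_n}=0$ both for $j<n$ and for $j\ge n$. So $N:=\bigcap_j\ker\widetilde z_j^{\,*}$ contains every $e_n+y_n$. The functional $v^*$ vanishes on $M\cap N=\bigcap_j\ker z_j^*$, since $v^*|_M$ lies in the closed span of the $z_j^*$. Suppose that $v^*=w_1^*+w_2^*$ with $w_1^*\in M^\perp$ and $w_2^*\in N^\perp$. Then $\ip{w_2^*}{e_n}=1$, and hence $\ip{w_2^*}{y_n}=-1$ for all $n$. This is impossible, because $y_n\to0$.
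\end{proof}

\begin{proof}[Proof of Theorem~\ref{univ}]
For the first assertion we verify Theorem~\ref{SD2}(c). By symmetry, we may assume that $M$ is tame.

Suppose that $M$ is a product of lines. Then $S$ is closed, being the preimage of a subspace of $M^*$ under the restriction map. If $x\in\overline{M+N}$, then $w^*|_M\mapsto\ip{w^*}{x}$, for $w^*\in N^\perp$, is a well-defined linear functional on a subspace of $M^*$. It extends to $M^*$, so it is the evaluation at some $m\in M$. Thus $x-m\in(N^\perp)_\perp=N$, and $M+N$ is closed.

Suppose instead that every linear functional on $X/M$ is continuous. Then every subspace containing $M$ is closed. For $v^*\in(M\cap N)^\perp$, extend the functional $m+n\mapsto\ip{v^*}{n}$ linearly from $M+N$ to $X$. The extension $w^*$ vanishes on $M$, so it is continuous. Since $v^*-w^*\in N^\perp$, we get $v^*\in S$.

(a) Choose $a\in D$ where all inequalities defining $D$ are strict. As $M\neq\{0\}$, there is $v^*\notin M^\perp$. Let $N$ be given by Lemma~\ref{partner}, and let $F$ be spanned by $v^*$ and the $x_i^*$. Since $v^*\notin F\cap S$, there is $d\in(F\cap S)_\perp$ with $\ip{v^*}{d}=-1$. Take $\varepsilon>0$ so small that $\ip{x_i^*}{a+\varepsilon d}\le\alpha_i$ for all $i$, and put
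\[
f(x)=\max\Big\{\frac\rho\varepsilon\ip{v^*}{x-a},\,-\rho\Big\}+\delta_{a+N}(x).
\]
Then $\val\PP=0$, because $v^*\in(M\cap N)^\perp$. The point $a+\varepsilon d$ is admissible in \eqref{vD} with $x_0=a$, so $\val\DD=-\rho$.

(b) After deleting repetitions, we may assume that the affine functions defining $h$ have pairwise distinct restrictions to $L_2$. The points of $L_2$ where all inequalities defining $\dom f$ are strict are dense in $\dom f$. Since $f$ is not constant on its domain, those among them with $h>\inf f$ form a nonempty open subset of $L_2$. Finitely many proper closed affine subspaces of $L_2$ cannot cover this set. So it contains a point $b$ at which the maximum defining $h$ is attained by exactly one index $k$. Put $v^*=v_k^*$. Then
\begin{equation}\label{minor}
h(x)\ge f(b)+\ip{v^*}{x-b}\qquad(x\in X),
\end{equation}
with equality in a neighborhood of $b$ in $X$. As $f(b)>\inf f$, we have $v^*\notin N^\perp$.

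Lemma~\ref{partner}, with the two subspaces interchanged, gives a closed subspace $M$ such that $v^*\in(M\cap N)^\perp\setminus S$. Put
\[
D=\{x\in b+M\mid\ip{v^*}{x-b}\ge-1\}.
\]
On $D\cap\dom f$ we have $\ip{v^*}{x-b}=0$, so $\val\PP=f(b)$ by \eqref{minor}. Formulas \eqref{vD} and \eqref{minor} give $\val\DD\ge f(b)-1$, so $\DD$ is feasible. Let $F$ be spanned by all $u_j^*$ and $v_l^*$, and choose $d\in(F\cap S)_\perp$ with $\ip{v^*}{d}=-1$. For small $\varepsilon>0$, we have $b+\varepsilon d\in P$ and $h(b+\varepsilon d)=f(b)-\varepsilon$. Hence $\val\DD<\val\PP$ by \eqref{vD}.
\end{proof}

We can now say in which spaces the question of Luan and Yao has a positive answer. Once Theorem~\ref{SD1} is available, this is a question about sums of closed subspaces, and that part of the result is close to the classical work \cite{Mackey,Orn,Mar}. We give a direct proof.

\begin{theorem}[Spaces without gaps]\label{spaces}
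Let $X$ be metrizable, or complete and bornological. No problem $\PP$ on $X$ has a finite positive gap if and only if $X$ is a product of lines or carries its finest locally convex topology. For metrizable $X$, this means that $X$ is isomorphic to $\R^n$ or $\R^{\mathbb N}$.
\end{theorem}

\begin{proof}
If $X$ is a product of lines, then $S$ is always closed, and Corollary~\ref{gap} applies. If $X$ carries its finest locally convex topology, then every subspace is tame, and Theorem~\ref{univ} applies.

Suppose that neither holds. By Theorem~\ref{univ}(a), it suffices to find a closed subspace $M$ which is not tame, and to take $D=M$. Some seminorm on $X$ is discontinuous, hence unbounded on a bounded set $B$. Thus $\spn B$ is infinite-dimensional. Take $v^*$ and $(z_n^*)$ as in Lemma~\ref{seq} with $E=X$. Let $H\subset X^*$ be a linear hyperplane which contains all $z_n^*$ but not $v^*$. Since $v^*\in\overline H$, the hyperplane is dense, and so it separates the points of $X$. In particular, its restriction to $\spn B$ is infinite-dimensional.

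We choose $e_n\in X$ and $y_n^*\in H$ by induction. As $v^*\notin H$, there is $e_n$ with
\[
\ip{v^*}{e_n}=1,\qquad\ip{z_j^*}{e_n}=\ip{y_j^*}{e_n}=0\quad(j<n).
\]
Then take $y_n^*\in H$ vanishing at $e_1,\dots,e_n$, such that $y_1^*,\dots,y_n^*$ are linearly independent on $\spn B$.

The subspace $M=\bigcap_n\ker y_n^*$ contains every $e_n$. The functional $v^*|_M$ lies in the closed span of the $z_j^*|_M$. Evaluation at $e_n$ for large $n$ shows that it is not in their span. So $M^*$ has a nonclosed subspace, and $M$ is not a product of lines. The image of $B$ in $X/M$ is bounded and spans an infinite-dimensional space. Some linear functional on $X/M$ is therefore unbounded on it, and hence discontinuous. Thus $M$ is not tame.

For the last assertion, note that $\R^\Gamma$ is metrizable only for countable $\Gamma$, and that the finest locally convex topology is metrizable only in finite dimension.
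\end{proof}

\begin{remark}
The classes of gpcs and gpcf, and the problems $\PP$ and $\DD$, depend only on the dual pair $(X,X^*)$. So Theorems~\ref{SD3}, \ref{univ}, and~\ref{spaces} also describe these problems when the given topology is replaced by the weak topology.
\end{remark}

In an arbitrary locally convex space, Theorem~\ref{SD1} shows that finite positive gaps are absent exactly when $M^\perp+N^\perp$ is weakly$^*$ closed for all closed subspaces $M,N$. The explicit converses in Theorem~\ref{univ} have been proved only for metrizable spaces and for complete bornological spaces. We leave open the following question: \emph{Which explicit condition should replace tameness outside these two classes?}

\end{document}
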